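# The Optimal Exponent of Importance Weighting under an Entropy Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate shift is commonly corrected in two stages: weights are computed from the training and test inputs, and are then handed to a supervised learner. We ask how accurately such weights can reproduce test expectations when the bounded outputs are otherwise arbitrary. Suppose that the importance is bounded above and away from zero, and lies in a known convex model with uniform entropy $O(\epsilon^{-\gamma})$, $\gamma<2$. With $n$ samples of each kind, the importance itself can be estimated at the rate $n^{-1/(2+\gamma)}$. We construct bounded non-negative weights whose error is $O(n^{-1/2})$ for $\gamma<1$ and, up to logarithms, $O(n^{-1/(2\gamma)})$ for $1\le\gamma<2$. In the worst case over such models, no weights computed from the inputs achieve a better exponent. An estimator that uses the outputs non-linearly attains $n^{-1/2}$ for every $\gamma<2$, so the two-stage scheme has a polynomial worst-case cost when $1<\gamma<2$. If convexity is dropped, or if $\gamma\ge2$, the best worst-case rate of weighting is $n^{-1/(2+\gamma)}$.

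**Keywords**

Covariate shift, Importance weighting, Minimax rate, Metric entropy, K-convexity.

## 1 Introduction

Under *covariate shift*, training inputs are drawn from $Q$, test inputs are drawn from $P$, and both share one conditional law of the output. Multiplying each training loss by the *importance* $w=\mathrm dP/\mathrm dQ$ removes the resulting bias (Shimodaira, 2000). In practice $w$ is replaced by weights computed from the two input samples. One set of weights then serves every loss function and every learner. Causal inference follows the same principle when it asks that a study be designed without looking at the outcomes (Rubin, 2008).

Sugiyama et al. (2008) proposed the Kullback-Leibler Importance Estimation Procedure (KLIEP), which fits $w$ by a non-negative combination of basis functions. For a correctly specified model with entropy $O(\epsilon^{-\gamma})$, $\gamma<2$, they proved the rate $n^{-1/(2+\gamma)}$. This order is minimax for estimating the function $w$ over smoothness classes (Nguyen et al., 2010).

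However, the learner uses the weights only through weighted averages, in which their random errors may cancel. The relevant question is therefore how close these averages can be to test expectations. A second question is whether anything is lost by keeping the outputs out of the first stage.

In this paper, we answer both questions in the worst case over correctly specified models with a given entropy exponent, for importances bounded above and away from zero. Table 1 gives the answer.

| Model | Best weights computed from inputs | Best estimator of any form |
|---|---|---|
| convex, $\gamma\le1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| convex, $1<\gamma<2$ | $n^{-1/(2\gamma)}$ | $n^{-1/2}$ |
| general, $\gamma<2$ | $n^{-1/(2+\gamma)}$ | $n^{-1/2}$ |
| convex or general, $\gamma\ge2$ | $n^{-1/(2+\gamma)}$ | not studied here |

Table 1: Worst-case error in estimating the test mean of a bounded output, up to logarithmic factors.

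Thus, for every convex model with $\gamma<2$, suitable weights improve polynomially on $n^{-1/(2+\gamma)}$. We also show that the weights of KLIEP can fail to do so.

Our basic idea is to correct a pilot estimate by one pass of stochastic gradient descent. The pass turns most of the pilot's error into noise that averages out. The main difficulty is to find, for an arbitrary convex model, a metric in which this works. We obtain one from the local theory of Banach spaces.

## 2 New Weighting Method

In this section, we formulate the problem and describe the weights.

### 2.1 Formulation and Notation

We observe i.i.d. training samples $\{(x_i^{\rm tr},y_i^{\rm tr})\}_{i=1}^n$ with input law $Q$ and, independently, i.i.d. test inputs $\{x_j^{\rm te}\}_{j=1}^n$ with law $P$. We assume $n\ge3$. The test expectation of a function $\ell(x,y)$ is written $P\ell$.

A *weighting rule* is a possibly randomized map from the two input samples to real numbers $\widehat w_1,\dots,\widehat w_n$. It may depend on a known model $\mathcal W$ for the importance and on known bounds $0<\eta_0\le w\le\eta_1$. It does not see the outputs.

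For $S\subset\mathbb R^m$, let $\Omega(S):=\mathrm E\sup_{s\in S}\langle Z,s\rangle$ be the Gaussian width, where $Z$ is standard normal.

### 2.2 Sequentially Corrected Weights

Let $\mathcal W$ be convex. The procedure has four stages.

**Pooling.** Toss fair coins $A_1,\dots,A_n\in\{0,1\}$. Let $x_t$ be the next unused training input if $A_t=1$, and the next unused test input otherwise. Let $y_t$ be the corresponding output, which is unobserved if $A_t=0$. The triples $(A_t,x_t,y_t)$ are i.i.d. Given all pairs $z_t:=(x_t,y_t)$, the $A_t$ are independent with
$$\Pr(A_t=1\mid z_1,\dots,z_n)=\pi(w_t),\qquad w_t:=w(x_t),\qquad \pi(v):=\frac1{1+v}. \tag{1}$$
Let $W\subset\mathbb R^n$ be the closure of $\{(v(x_t))_{t\le n}\mid v\in\mathcal W\}$, and put $U:=W-W$.

**Choice of the metric.** For $I\subset\{1,\dots,n\}$ with $|I|=m$, let $U_I$ be the coordinate projection of $U$ onto $\mathbb R^I$, plus the Euclidean ball of radius $1/m$. Define
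$$T_I\in\operatorname*{argmin}\{\Omega(TU_I)\mid T\succ O,\ \operatorname{tr}T^{-1}\le m\}. \tag{2}$$
Start from $I_1:=\{1,\dots,n\}$ and put $I_{j+1}:=\{t\in I_j\mid (T_{I_j}^{-1})_{tt}>2\}$. The trace constraint gives $|I_{j+1}|\le|I_j|/2$. Stop at the first $q$ with $|I_{q+1}|\le\sqrt n$. Padding matrices with zeros, set
$$T:=2\sum_{j\le q}T_{I_j},\qquad \Gamma:=T^{-1},\qquad J:=I_1\setminus I_{q+1}.$$

**Pilot estimate.** With $\pi$ acting coordinatewise, let $\widetilde w$ minimize $\|A-\pi(v)\|_*$ over $v\in W$, where
$$\|\zeta\|_*:=\sup_{u\in U;\ v,v'\in W}\Big|\sum_t\zeta_t(1+v_t)(1+v'_t)(Tu)_t\Big|. \tag{3}$$

**Correction.** Let $\kappa:=c_0/\log n$, where $c_0\in(0,1]$ is a small constant depending only on $\eta_0,\eta_1$. For $t\in J$ in increasing order, compute
$$\omega_t:=\widetilde w_t+\kappa\sum_{s\in J,\ s<t}\Gamma_{ts}(1-A_s-A_s\omega_s). \tag{4}$$
For $t\notin J$, put $\omega_t:=\widetilde w_t$. Let $\bar\omega_t$ be $\omega_t$ clipped to $[0,2\eta_1]$. The training sample at position $t$ receives the weight $2\bar\omega_t$, and unused training samples receive zero.

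Recursion (4) is stochastic gradient descent for the least-squares importance criterion of Kanamori et al. (2009). Each point is weighted by the running estimate just before that point is processed.

## 3 Theoretical Analyses

The statements of this section can be summarized as follows.

- For convex models with $\gamma<2$, the proposed weights attain the rates of Table 1 (Theorem 1), and the exponents are optimal in the worst case (Theorem 2 and Remark 2).
- Both convexity and $\gamma<2$ are needed for a worst-case improvement on $n^{-1/(2+\gamma)}$ (Theorem 3).
- KLIEP can miss the improvement (Proposition 1), while using the outputs gives $n^{-1/2}$ for all $\gamma<2$ (Proposition 2).

### 3.1 Mathematical Preliminaries

**Assumption 1**

1. The functions in $\mathcal W$ take values in $[0,\eta_1]$. Moreover, $w\in\mathcal W$, and $w\ge\eta_0>0$ holds $Q$-almost surely.
2. For some $K,\gamma>0$ and all $\epsilon>0$,
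$$\sup_\mu\log N(\epsilon,\mathcal W,L_2(\mu))\le K\epsilon^{-\gamma},$$
where $N$ is the covering number and $\mu$ ranges over finitely supported probability measures.

With $\mathcal W$ convex and $\gamma<2$, this covers the correctly specified case of Sugiyama et al. (2008) under their uniform entropy condition (8).

We define the minimax error of weighting by
$$R_n(\mathcal W):=\inf_{\text{weighting rules}}\ \sup\ \mathrm E\Big|\frac1n\sum_{i=1}^n\widehat w_iy_i^{\rm tr}-Py\Big|.$$
The supremum is over all $P,Q$ satisfying Assumption 1.1 and all conditional laws of $y\in[-1,1]$. Positive constants $c,C$ depend only on $\eta_0,\eta_1,K,\gamma$ and may change from line to line. Suprema and selections are assumed measurable.

We use four published results. Below, $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**(F1) Majorizing measures** (Talagrand, 2005, Chapters 1 and 2). Let $(X_z)_{z\in\mathbb R^m}$ be a continuous process with $X_0=0$ and $\|X_z-X_{z'}\|_{\psi_2}\le\|z-z'\|$. Then $\mathrm E\sup_{z\in S}|X_z|\le C\,\Omega(S)$ for every bounded symmetric $S$, with $C$ universal.

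**(F2) K-convexity** (Pisier, 1989, Theorem 2.5, with John's theorem). Let $\|\cdot\|_B$ be a norm on $\mathbb R^m$. If $X=X(Z)$ satisfies $\|X\|_B\le1$ and $H:=\mathrm E[XZ^\top]$, then $\mathrm E\|HZ\|_B\le C\log(2m)$, with $C$ universal.

**(F3) Matrix Freedman inequality** (Tropp, 2011). Consider a martingale of symmetric $p\times p$ matrices, started at zero, whose increments have operator norm at most $r$. The probability that, at some time, its largest eigenvalue is at least $x$ while its predictable quadratic variation has norm at most $\sigma^2$ is at most $p\exp(-x^2/(2\sigma^2+2rx/3))$.

**(F4) Convex hulls** (van der Vaart and Wellner, 1996, Theorem 2.6.9). If a uniformly bounded class has $L_2(\mu)$ covering numbers $O(\epsilon^{-V})$ uniformly in $\mu$, then its convex hull satisfies Assumption 1.2 with $\gamma=2V/(V+2)$.

### 3.2 Convex Case

**Theorem 1** *Suppose that Assumption 1 holds, $\mathcal W$ is convex, and $\gamma<2$. Let*
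$$r_n:=\begin{cases}n^{-1/2}&(\gamma<1),\\ n^{-1/(2\gamma)}(\log n)^{3/2}&(1\le\gamma<2).\end{cases}$$
*The weights of Section 2.2 lie in $[0,4\eta_1]$. For every conditional law of the outputs and every class $\mathcal L$ of functions bounded by one in absolute value,*
$$\mathrm E\sup_{\ell\in\mathcal L}\Big|\frac1n\sum_{i=1}^n\widehat w_i\,\ell(x_i^{\rm tr},y_i^{\rm tr})-P\ell\Big|\le C\big(\mathcal C_n(\mathcal L)+r_n\big), \tag{5}$$
*where $\mathcal C_n(\mathcal L):=\mathrm E\sup_{\ell\in\mathcal L}|n^{-1}\sum_tZ_t\ell(z_t)|$ is the Gaussian complexity on the pooled sample. In particular, $R_n(\mathcal W)\le Cr_n$.*

The proof is given in Appendix A.

**Remark 1** The term $\mathcal C_n(\mathcal L)$ is the usual bound when the true importance is known, and the weights do not depend on $\mathcal L$. The expected excess test risk of weighted empirical risk minimization is at most twice the right-hand side of (5). For weighted validation of $M$ fixed predictors, it is at most $C(\sqrt{\log(2M)/n}+r_n)$.

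**Example 1** *For the Gaussian kernel model, neither (2) nor (3) is needed. Let $w=\sum_l\alpha_lK_\sigma(\cdot,c_l)$ with $\alpha_l\ge0$, $\sum_l\alpha_l\le\eta_1$, and $w\ge\eta_0$ almost surely. The norm of $w$ in the reproducing kernel Hilbert space is at most $\eta_1$. Run (4) with $\widetilde w=0$, $J=\{1,\dots,n\}$, and $\Gamma_{ts}=K_\sigma(x_t,x_s)$. This takes $O(n^2)$ kernel evaluations. By Lemma 1 in Appendix A, (5) holds with $r_n=\sqrt{\log n/n}$ and a constant independent of the input dimension and of $\sigma$.*

Particular models may therefore be easier than Theorem 1 suggests. We now show that some are not.

Let $h_0=1,h_1,h_2,\dots$ be the Walsh functions on $[0,1)$. They take values $\pm1$. If $k$ is a power of two, then $h_0,\dots,h_{k-1}$ form an orthonormal basis of the functions that are constant on the $k$ dyadic bins. For $0<\gamma<2$, put $a:=1/\gamma-1/2$ and
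$$\mathcal W_\gamma:=\Big\{\theta_0+\sum_{j\ge1}\theta_jh_j\ \Big|\ \tfrac12\le\theta_0\le\tfrac32,\ \sum_{j\ge1}j^a|\theta_j|\le\tfrac14\Big\},$$
where the sums are finite. This is the convex hull of the positive functions $\theta_0\pm j^{-a}h_j/4$ with $\theta_0\in\{1/2,3/2\}$. Their covering numbers are $O(\epsilon^{-1/a})$ in the supremum norm. By (F4), $\mathcal W_\gamma$ satisfies Assumption 1.2 with exponent $\gamma$. We take $\eta_0=1/4$ and $\eta_1=2$.

**Theorem 2** *For $1<\gamma<2$ and all sufficiently large $n$,*
$$R_n(\mathcal W_\gamma)\ge c\,n^{-1/(2\gamma)}(\log n)^{-15/2}.$$

The proof is given in Appendix B. It uses unknown training distributions with densities bounded by $4$.

**Remark 2** If $1\in\mathcal W$, then $n^{-1/2}$ is a lower bound for every estimator. Indeed, taking $P=Q$ and $y$ independent of $x$ gives the problem of estimating a Bernoulli mean. This settles the case $\gamma\le1$.

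**Remark 3** Theorem 2 allows negative and unbounded weights. It therefore applies to every estimator that is linear in the outputs. Examples are nearest neighbor matching and doubly robust estimators built from linear smoothers, provided that they are tuned on the inputs alone.

### 3.3 General Case

**Theorem 3** *Let $\gamma>0$.*

1. *Under Assumption 1, $R_n(\mathcal W)\le Cn^{-1/(2+\gamma)}$.*
2. *There is a model with values in $[1/2,3/2]$ that satisfies Assumption 1.2 and has $R_n(\mathcal W)\ge cn^{-1/(2+\gamma)}$ for all large $n$, with $\eta_0=1/2$. This holds even if $Q$ is known. If $\gamma\ge2$, the model can be taken convex.*

The proof is also given in Appendix B.

### 3.4 Two Comparisons

The first comparison shows that Theorem 1 improves on the behavior of KLIEP, and not only on its known bound.

**Proposition 1** *For each $0<\gamma<2$ there are positive basis functions $\varphi_0=1,\varphi_1,\dots$ on $[0,1)$ with the following properties. The convex model $\{\sum_j\alpha_j\varphi_j\mid\alpha_j\ge0,\ \sum_j\alpha_j\le2\}$ satisfies Assumption 1.2. If $P=Q$ is uniform and $\widehat g$ is any KLIEP solution with basis $\varphi_0,\dots,\varphi_n$, then for all large $n$,*
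$$\sup_{|f|\le1}\mathrm E\Big|\frac1n\sum_i\widehat g(x_i^{\rm tr})f(x_i^{\rm tr})-Pf\Big|\ge c\,n^{-1/(2+\gamma)}(\log n)^{-C}.$$

The second shows that, for $\gamma<2$, the lower bounds of Theorems 2 and 3 are caused by the two-stage scheme itself.

**Proposition 2** *Under Assumption 1 with $\gamma<2$, and without convexity, there is an estimator of $Py$ whose mean absolute error is at most $Cn^{-1/2}$ for all outputs in $[-1,1]$.*

Both proofs are given in Appendix C.

## 4 Discussion

In this section, we relate the results to existing approaches.

### 4.1 Balancing Weights

Kernel mean matching (Huang et al., 2007) attains $n^{-1/2}$ when the regression function belongs to the kernel space (Yu and Szepesvári, 2012). Hirshberg and Wager (2021) obtain efficient estimators from balancing weights when the regression error lies in a Donsker class. These results restrict the regression function, whereas we restrict only the importance.

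### 4.2 Undersmoothing

That an undersmoothed propensity estimate can give root-$n$ averages is well known. See Hirano et al. (2003) for series estimators and Ertefaie et al. (2023) for the highly adaptive lasso. Robins et al. (2008) and Newey and Robins (2018) obtain refined remainder rates for Hölder classes.

These works are the closest predecessors of Theorem 1. They rely on a specific approximation scheme, together with conditions on the design or the regression function. To our knowledge, neither an improvement for all convex models under an entropy condition alone nor the exponent $1/(2\gamma)$ has been published.

### 4.3 Estimators That Use the Outputs

Bradic et al. (2019) show that root-$n$ estimation of a partially linear coefficient is possible when either nuisance function is sufficiently sparse. Kim et al. (2022) correct covariate shift by making residuals nearly orthogonal to all candidate importances. Proposition 2 combines the latter idea with the Rademacher potential of transductive online learning (Cesa-Bianchi and Shamir, 2011). We include it as a benchmark.

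### 4.4 Origin of the Techniques

Problem (2) is a trace-constrained relative of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979). Passing from entropy to Gaussian width through K-convexity is in the spirit of Milman and Pisier (1987). Inequality (7) below is the energy inequality of the least-mean-squares filter (Hassibi et al., 1996).

Poissonization and polynomial approximation are standard in functional estimation (Wu and Yang, 2016), and Zeng et al. (2024) use them for discrete confounders. Their lower bounds apply to all estimators. By Proposition 2, no such bound can yield Theorem 2, whose proof instead examines the Jacobian of the mean weights. The change of measure in Theorem 3 is of the kind studied by Derumigny and Schmidt-Hieber (2023).

## 5 Conclusions

We determined the worst-case exponent of importance weighting for bounded, correctly specified models with a given uniform entropy exponent. For convex models it has two transitions. Above $\gamma=1$, weights computed from the inputs can no longer match the parametric rate. From $\gamma=2$ on, they no longer improve on the rate $n^{-1/(2+\gamma)}$.

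The logarithmic factors in Theorems 1 and 2 do not match. We also make no claim that (2) and (3) can be solved efficiently for general models. Misspecified models, unbounded importances, and the exact rate for an individual convex model are left for future work.

## A Proof of Theorem 1

We first combine three lemmas, which are stated and proved afterwards. Since $\mathcal W$ is bounded, Assumption 1.2 remains true if $\gamma$ is increased and $K$ is adjusted. We may therefore assume $\gamma\ge3/4$.

**Step 1. Bounding the diagonal of $\Gamma$.** If $t\in I_j\setminus I_{j+1}$, then every $v\in\mathbb R^n$ satisfies
$$v_t^2\le(T_{I_j}^{-1})_{tt}\,v_{I_j}^\top T_{I_j}v_{I_j}\le v^\top Tv .$$
Hence $\Gamma_{tt}=\sup_{v\ne0}v_t^2/(v^\top Tv)\le1$ for all $t\in J$.

**Step 2. Bounding the width.** Lemma 3 and subadditivity give
$$\Omega(TU)\le C\log n\sum_{j\le q}|I_j|^{1-1/\gamma}.$$
The sizes $|I_j|$, $j\le q$, lie in $(\sqrt n,n]$ and at least halve at each step. The sum is thus $O(n^{1-1/\gamma}\log n)$ if $\gamma\ge1$, and $O(n^{(1-1/\gamma)/2})$ if $\gamma<1$.

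**Step 3. Combining Steps 1 and 2.** Apply Lemma 1 with $\phi_t$ the $t$-th column of $T^{-1/2}$ and $u=T^{1/2}(\widetilde w-w)$. By Lemma 2, $\mathrm E\|u\|^2\le C\,\mathrm E\,\Omega(TU)$. Step 2 then gives $\sqrt{\log n/n}\;\mathrm E\|u\|\le Cr_n$. Since $n-|J|\le\sqrt n$, we obtain (5). ∎

**Lemma 1** *Assume $\eta_0\le w\le\eta_1$ almost surely. Let a set $J$ and Hilbert space vectors $(\phi_t)_{t\in J}$ with $\|\phi_t\|\le1$ depend only on $x_1,\dots,x_n$. Suppose that $\widetilde w_t-w_t=\langle u,\phi_t\rangle$ for $t\in J$, where $u$ may depend on all the data. Run the correction stage with $\Gamma_{ts}=\langle\phi_t,\phi_s\rangle$. Then the left-hand side of (5) is at most*
$$C\Big(\mathcal C_n(\mathcal L)+\sqrt{\frac{\log n}n}\,\mathrm E\|u\|+\frac{1+\mathrm E(n-|J|)}n\Big),$$
*where $C$ depends only on $\eta_0,\eta_1$.*

**Proof**

The variables $2A_tw_t\ell(z_t)$ are i.i.d. with mean $P\ell$. By symmetrization and contraction, their averages have expected uniform error at most $C\mathcal C_n(\mathcal L)$. It remains to bound
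$$\Xi:=\sup_{\ell\in\mathcal L}\Big|\sum_{t=1}^nA_t(\bar\omega_t-w_t)\ell(z_t)\Big|.$$
Condition on $z_1,\dots,z_n$, and relabel $J$ as $\{1,\dots,p\}$, preserving the order.

*Step 1. A backward recursion.* Put $e_t:=\omega_t-w_t$ and $\xi_t:=1-A_t(1+w_t)$. By (1), the $\xi_t$ are independent, centered, and bounded. Recursion (4) becomes
$$e_t=\langle u,\phi_t\rangle+\kappa\sum_{s<t}\Gamma_{ts}(\xi_s-A_se_s).$$
For $f\in\mathbb R^p$, set $\psi_{p+1}:=0$ and define, for $s=p,\dots,1$,
$$g_s:=\kappa\langle\phi_s,\psi_{s+1}\rangle,\qquad\rho_s:=A_s(f_s-g_s),\qquad\psi_s:=\psi_{s+1}+\rho_s\phi_s .$$
Multiply the equation for $e_t$ by $\rho_t$ and sum over $t$. The terms $A_sg_se_s$ cancel, and we get
$$\sum_tA_te_tf_t=\langle u,\psi_1\rangle+\sum_s\xi_sg_s. \tag{6}$$
Since $\kappa\|\phi_s\|^2\le1$, we also have
$$\kappa\|\psi_s\|^2-\kappa\|\psi_{s+1}\|^2\le2\rho_sg_s+\rho_s^2=A_s(f_s^2-g_s^2). \tag{7}$$

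Write $g_s=\langle G_s,f\rangle$. The vector $G_s\in\mathbb R^p$ depends only on $A_{s+1},\dots,A_p$, so it is predictable in reverse time. Summing (7) gives $\kappa\|\psi_s\|^2+\sum_{t\ge s}A_tg_t^2\le\|f\|^2$. Hence
$$\|G_s\|^2\le\kappa,\qquad\sum_sA_sG_sG_s^\top\preceq I. \tag{8}$$
If $f$ is the $t$-th unit vector, then $g_s=0$ for $s\ge t$ and $\|\psi_t\|\le1$. Summing (7) over indices below $t$ gives
$$G_{st}^2\le\kappa^2,\qquad\sum_sA_sG_{st}^2\le\kappa. \tag{9}$$
Finally, $\psi_1$ is linear in $f$ and $\|\psi_1\|\le\|f\|/\sqrt\kappa$. Thus (6) yields the decomposition
$$(A_te_t)_{t\le p}=\Delta+V,\qquad\|\Delta\|\le\|u\|/\sqrt\kappa,\qquad V:=\sum_s\xi_sG_s. \tag{10}$$

*Step 2. The noise is sub-Gaussian.* Put $\Lambda:=2(1+\eta_1)$. Let $Y_s\succeq O$ be matrices of size at most $n$, predictable in reverse time, with $\|Y_s\|\le\kappa$ and $\sum_sA_sY_s\preceq I$. We claim that
$$\Pr\Big(\Big\|\sum_sY_s\Big\|>\Lambda\Big)\le ne^{-c/\kappa}. \tag{11}$$
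Consider the first time, going backward, at which the partial sum $S$ of the $Y_s$ has norm above $\Lambda$. Then $\|S\|\le\Lambda+1$. At that time the martingale $\sum(\pi(w_s)-A_s)Y_s$ dominates $S/(1+\eta_1)-I$, so its largest eigenvalue is at least $1$. Its predictable quadratic variation is dominated by $\kappa S$. Now (F3) gives (11).

By (8) and (9), the claim applies to $Y_s=G_sG_s^\top$ and, for each $t$, to the scalars $Y_s=G_{st}^2/\kappa$. Put $G'_s:=G_s$ if
$$\sum_{r\ge s}G_rG_r^\top\preceq\Lambda I\quad\text{and}\quad\max_t\sum_{r\ge s}G_{rt}^2\le\Lambda\kappa,$$
and $G'_s:=0$ otherwise. These vectors are still predictable. The vector $V':=\sum_s\xi_sG'_s$ equals $V$ with probability at least $1-2ne^{-c/\kappa}$.

Successive use of Hoeffding's lemma gives $\mathrm E\exp(\langle V',f\rangle-C\sum_s\langle G'_s,f\rangle^2)\le1$. Therefore
$$\mathrm Ee^{\langle V',f\rangle}\le e^{C\|f\|^2},\qquad\mathrm Ee^{xV'_t}\le e^{C\kappa x^2}\quad(x\in\mathbb R). \tag{12}$$
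If $c_0$ is small enough, the event $\mathcal E:=\{V=V',\ \max_t|V_t|\le\eta_0\}$ thus has probability at least $1-1/n$.

*Step 3. Clipping.* On $\mathcal E$ we have $w_t+V_t\in[0,2\eta_1]$. Clipping is 1-Lipschitz, so (10) gives
$$|A_t(\bar\omega_t-w_t)-V_t|\le|\Delta_t|$$
when $A_t=1$. The same bound holds when $A_t=0$, since then $V_t=-\Delta_t$. Hence, on $\mathcal E$,
$$\Xi\le\sup_{\ell\in\mathcal L}\Big|\sum_{t\in J}V'_t\ell(z_t)\Big|+\sqrt{n/\kappa}\,\|u\|+2\eta_1(n-|J|).$$
By (12) and (F1), the first term has expectation at most $Cn\,\mathcal C_n(\mathcal L)$. Outside $\mathcal E$ we use $\Xi\le2\eta_1n$. Taking expectations and multiplying by $2/n$ proves the lemma. ∎

**Lemma 2** *Under Assumption 1 with $\gamma<2$, conditionally on $z_1,\dots,z_n$,*
$$\mathrm E\,(\widetilde w-w)^\top T(\widetilde w-w)\le C\,\Omega(TU).$$

**Proof**

Put $\zeta:=A-\pi(w)$. By the definition of $\widetilde w$, we have $\|\pi(\widetilde w)-\pi(w)\|_*\le2\|\zeta\|_*$. Note that
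$$(\pi(\widetilde w_t)-\pi(w_t))(1+w_t)(1+\widetilde w_t)=w_t-\widetilde w_t .$$
Choosing $u=w-\widetilde w$, $v=w$, and $v'=\widetilde w$ in (3) bounds the quadratic form by $2\|\zeta\|_*$.

For $d\in\mathbb R^n$, let $X_d:=\sup_{v,v'\in W}|\sum_t\zeta_t(1+v_t)(1+v'_t)d_t|$. Fix $d\ne0$, and let $\mu$ put mass $d_t^2/\|d\|^2$ on $x_t$. The sum inside the supremum, indexed by the product $(1+v)(1+v')$, is a sub-Gaussian process for the metric $\|d\|\,\|\cdot\|_{L_2(\mu)}$. These products are bounded and have entropy $O(\epsilon^{-\gamma})$ uniformly in $\mu$. As $\gamma<2$, Dudley's entropy bound gives $\|X_d\|_{\psi_2}\le C\|d\|$.

The map $d\mapsto X_d$ is a seminorm, so $|X_d-X_{d'}|\le X_{d-d'}$. By (F1),
$$\mathrm E\|\zeta\|_*=\mathrm E\sup_{d\in TU}X_d\le C\,\Omega(TU).\qquad∎$$

**Lemma 3** *Suppose that Assumption 1 holds, $\mathcal W$ is convex, and $\gamma\ge3/4$. Then the minimum in (2) is attained, and*
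$$\Omega(T_IU_I)\le Cm^{1-1/\gamma}\log(2m).$$

**Proof**

The set $B:=U_I$ is a symmetric convex body. Let $h$ be its support function and put $F(T):=\Omega(TB)=\mathrm E\,h(TZ)$. Since $B$ contains a ball, $F$ is coercive. The constraint implies $T\succeq I/m$. A minimizer therefore exists, and in this proof we call it $T$. By homogeneity, $\operatorname{tr}T^{-1}=m$.

*Step 1. The optimality condition.* Almost surely, $X:=\nabla h(TZ)$ exists and belongs to $B$. Put $H:=\mathrm E[XZ^\top]$. The derivative of $F$ at $T$ in a symmetric direction $D$ is $\operatorname{tr}(DH)$. The Lagrange condition is thus
$$H+H^\top=2\nu T^{-2}$$
for some real $\nu$.

Differentiating the Gaussian density shows that $S:=HT^{-1}$ is the Hessian at $0$ of the smooth function $x\mapsto\mathrm E\,h(x+TZ)$. Hence $S$ is symmetric, and $ST+TS=2\nu T^{-2}$. In an eigenbasis of $T$, this equation has the unique solution $S=\nu T^{-3}$. Consequently,
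$$H=\nu T^{-2},\qquad F(T)=\operatorname{tr}(TH)=\nu m .$$
In particular $\nu>0$, and the eigenvalues $\sigma_1\ge\dots\ge\sigma_m>0$ of $H$ satisfy
$$\sum_j\sqrt{\sigma_j}=m\sqrt\nu. \tag{13}$$

*Step 2. Bounding the eigenvalues.* By (F2) and Markov's inequality, $\Pr(HZ\in LB)\ge1/2$ with $L=C\log(2m)$. Fix $1\le j\le m$. By Assumption 1.2, $LB$ is covered by at most $e^j$ Euclidean balls of radius
$$\varrho:=CL\sqrt m\,j^{-1/\gamma}.$$
The ball added in the definition of $U_I$ is absorbed here, because $1/m\le\sqrt m\,j^{-1/\gamma}$.

The projection of $HZ$ onto the top $j$ eigenvectors has density at most $(2\pi)^{-j/2}\sigma_j^{-j}$. A $j$-dimensional ball of radius $\varrho$ has volume at most $(2\pi e/j)^{j/2}\varrho^j$. Therefore
$$\frac12\le e^j\Big(\frac{\sqrt e\,\varrho}{\sigma_j\sqrt j}\Big)^j,\qquad\text{and so}\qquad\sigma_j\le CL\sqrt m\,j^{-1/2-1/\gamma}.$$
Since $1/4+1/(2\gamma)<1$, substitution into (13) gives $m\sqrt\nu\le C\sqrt L\,m^{1-1/(2\gamma)}$. Hence $F(T)=\nu m\le CLm^{1-1/\gamma}$. ∎

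## B Proofs of Theorem 2 and Theorem 3

Both lower bounds start with a truncation. Fix a weighting rule with worst-case error $R$. Taking the outputs to be independent random signs, Khintchine's inequality gives $\mathrm E\|\widehat w\|\le\sqrt2\,nR$ for every admissible pair $P,Q$.

Set all weights to zero when $\|\widehat w\|>n$. This happens with probability at most $\sqrt2R$. Now take outputs $y=f(x)$. The truncated rule satisfies, for every admissible pair,
$$|\widehat w_i|\le n,\qquad\frac1n\sum_i|\widehat w_i|\le\sqrt n,\qquad\sup_{|f|\le1}\Big|\mathrm E\,\frac1n\sum_i\widehat w_if(x_i^{\rm tr})-Pf\Big|\le3R. \tag{14}$$

### B.1 Proof of Theorem 2

We show that a small bias forces the mean weight of a bin to respond to the test mass of that same bin. This response must vanish when the bin has no training mass, and analyticity makes the two requirements incompatible.

Let $k$ be the power of two in $[16n,32n)$, and index the dyadic bins by $b$. Put
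$$m:=2\log_2k,\qquad\tau:=k^{-1/2},\qquad s:=\lfloor k^{1/2-a}/8\rfloor .$$
Since $0<a<1/2$, we have $s\ge1$ and $\tau\sqrt s\ge cn^{-1/(2\gamma)}$ for large $n$.

**Step 1. Poissonization.** For $\lambda,\mu\in[0,\infty)^k$, draw independent Poisson numbers of training and test points in bin $b$, with means $\lambda_b$ and $\mu_b$. Place the points uniformly in their bins and order each sample at random. Apply the truncated rule to the first $n$ points of each sample, using zero weights if either sample is too small.

Let $F_b(\lambda,\mu)$ be the expectation of $n^{-1}\sum_i\widehat w_i1\{x_i^{\rm tr}\in b\}$. Given the counts, the conditional mean of this quantity does not depend on $\lambda,\mu$ and is bounded by $\sqrt n$. Hence $F_b$ extends to an entire function. Weights sit only on training points, so
$$F_b(\lambda,\mu)=0\quad\text{for all $\mu$ whenever }\lambda_b=0. \tag{15}$$

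With $\lambda v$ denoting the coordinatewise product, define
$$\Delta_b(\lambda,v):=\langle\lambda,v\rangle F_b(\lambda,\lambda v)-\lambda_bv_b .$$
Then
$$\frac{\partial\Delta_b}{\partial v_b}=\lambda_bD_b(\lambda,v),\qquad D_b(\lambda,v):=F_b(\lambda,\lambda v)+\langle\lambda,v\rangle\frac{\partial F_b}{\partial\mu_b}(\lambda,\lambda v)-1. \tag{16}$$
By (15), $D_b=-1$ when $\lambda_b=0$.

**Step 2. A random importance.** Let $u_1,\dots,u_s$ be uniform on $[-1,1]$ and $j_1,\dots,j_s$ uniform on $\{0,\dots,k-1\}$, all independent. Regard the $h_j$ as vectors indexed by bins, and put
$$v:=1+\tau\sum_{i\le s}u_ih_{j_i},\qquad v':=1+\tau\sum_{i<s}u_ih_{j_i}.$$
Since $\tau s\le k^{-a}/8$, both vectors have entries in $[7/8,9/8]$.

Fix $\lambda\in(0,1]^k$ with $\sum_b\lambda_b\ge k/4$. Let $Q$ and $P$ be uniform within bins, with masses proportional to $\lambda$ and $\lambda v$. Their importance is $v/Qv$. Its constant coefficient lies in $[7/9,9/7]$, and its other coefficients satisfy $\sum_jj^a|\theta_j|\le1/7$. It therefore belongs to $\mathcal W_\gamma$.

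Both Poisson totals have mean at least $2n$, so each is below $n$ with probability at most $e^{-n/4}$. By (14), for every value of $v$,
$$\sum_b|\Delta_b(\lambda,v)|\le Ck(R+e^{-n/4}). \tag{17}$$

**Step 3. Extracting the diagonal of the Jacobian.** Let $L_l$ be the Legendre polynomials and put
$$\chi(u):=\sum_{l\le m}(2l+1)L_l'(0)L_l(u).$$
For every polynomial $p$ of degree at most $m$, orthogonality gives $\mathrm E[\chi(u_1)p(u_1)]=p'(0)$. In particular, $\mathrm E\chi(u_1)=0$. On $[-1,1]$ we have $|L_l|\le1$, and $|L_l'(0)|\le l$ by Bernstein's inequality. Hence $|\chi|\le(m+1)^3$.

Define $S_b:=\sum_{i\le s}\chi(u_i)h_{j_i}(b)$. Hoeffding's inequality gives
$$\mathrm E\max_b|S_b|\le Cm^{7/2}\sqrt s. \tag{18}$$

We next approximate $u\mapsto\Delta_b(\lambda,v'+\tau uh_j)$ by a polynomial. If $Y$ is Poisson with mean $\mu_b$ and $z$ is complex, the likelihood ratio $e^{-z}(1+z/\mu_b)^Y$ has mean squared modulus $e^{|z|^2/\mu_b}$. By the Cauchy-Schwarz inequality, for complex $|u|\le4$,
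$$|F_b(\lambda,\lambda(v'+\tau uh_j))|\le\sqrt n\exp\Big(\sum_{b'}\frac{\lambda_{b'}\tau^2|u|^2}{2v'_{b'}}\Big)\le C\sqrt n .$$
Thus $|\Delta_b|\le Ck^{3/2}$ on this disc. By Cauchy's estimates, its Taylor polynomial of degree $m$ approximates it on $[-1,1]$ within $Ck^{3/2}4^{-m}=Ck^{-5/2}$.

By exchangeability, and then by integrating over $u_s$,
$$\begin{aligned}\mathrm E[S_b\Delta_b(\lambda,v)]&=s\,\mathrm E\big[h_{j_s}(b)\chi(u_s)\Delta_b(\lambda,v'+\tau u_sh_{j_s})\big]\\&=s\tau\sum_{b'}\mathrm E\Big[h_{j_s}(b)h_{j_s}(b')\frac{\partial\Delta_b}{\partial v_{b'}}(\lambda,v')\Big]+O(sm^3k^{-5/2}).\end{aligned}$$
The index $j_s$ is independent of $v'$, and $\mathrm E[h_{j_s}(b)h_{j_s}(b')]=1\{b=b'\}$. By (16), the main term is $s\tau\lambda_b\bar D_b(\lambda)$, where $\bar D_b(\lambda):=\mathrm ED_b(\lambda,v')$. Sum the absolute values over $b$, divide by $s\tau$, and use (17) and (18). This gives
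$$\sum_b\lambda_b|\bar D_b(\lambda)|\le\frac{Ckm^{7/2}(R+e^{-n/4})}{\tau\sqrt s}+C. \tag{19}$$

**Step 4. Varying the training distribution.** Fix all coordinates of $\lambda\in[0,1]^k$ except $\lambda_b$. As a function of $(\lambda_b,\mu_b)$, $F_b$ has the form
$$e^{-\lambda_b-\mu_b}\sum_{i,j\ge0}t_{ij}\frac{\lambda_b^i\mu_b^j}{i!\,j!},\qquad|t_{ij}|\le\sqrt n .$$
Hence $\bar D_b$ is entire in $\lambda_b$ and bounded by $Ck^{3/2}$ on $|\lambda_b|\le4$. Its Taylor polynomial $p$ of degree $m$ satisfies $p(0)=-1$ and approximates it on $[0,1]$ within $Ck^{-5/2}$.

Let $M:=\max_{[0,1]}|p|\ge1$. Markov's polynomial inequality gives $|p'|\le2m^2M$ on $[0,1]$. So $|p|\ge1/2$ on a subinterval of length $1/(4m^2)$, and
$$\int_0^1\lambda_b|\bar D_b(\lambda)|\,\mathrm d\lambda_b\ge\frac1{64m^4}-Ck^{-5/2}. \tag{20}$$

Now let $\lambda$ be uniform on $[0,1]^k$. The condition $\sum_b\lambda_b\ge k/4$ fails with probability at most $e^{-k/8}$. The left-hand side of (19) never exceeds $Ck^{5/2}$. Averaging (19) and using (20), we obtain
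$$\frac{k}{64m^4}\le\frac{Ckm^{7/2}(R+e^{-n/4})}{\tau\sqrt s}+C .$$
For large $n$ this gives $R\ge c\,\tau\sqrt s\,m^{-15/2}$, which is the assertion. ∎

### B.2 Proof of Theorem 3

**Step 1. The upper bound.** Pool the samples as in Section 2.2, and put $\epsilon:=n^{-1/(2+\gamma)}$. Take a Euclidean $\epsilon\sqrt n$-net of $W$ with log-cardinality $O(\epsilon^{-\gamma})$. Let $\widetilde w$ minimize $\|A-\pi(v)\|^2$ over the net.

The standard bound for least squares over a finite set, with independent bounded noise, gives
$$\mathrm E\|\pi(\widetilde w)-\pi(w)\|^2\le C(n\epsilon^2+\epsilon^{-\gamma})\le Cn\epsilon^2 .$$
Since $|v-v'|\le(1+\eta_1)^2|\pi(v)-\pi(v')|$ on $[0,\eta_1]$, we get $\mathrm E\sum_t|\widetilde w_t-w_t|\le Cn\epsilon$. The weights $2\widetilde w_t$ therefore have error $O(\epsilon+n^{-1/2})$.

**Step 2. The model for the lower bound.** Put $\epsilon_j:=\frac12(\log(j+2))^{-1/\gamma}$ and
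$$\mathcal W:=\{1\}\cup\{1+\epsilon_jh_j\mid j\ge1\}.$$
Its entropy in the supremum norm is at most $(2\epsilon)^{-\gamma}$.

For $\gamma\ge2$, its convex hull also satisfies Assumption 1.2. Indeed, replacing by $1$ all generators with $\epsilon_j\le\epsilon$ changes a convex combination by at most $\epsilon$. In any $L_2(\mu)$, the hull of the remaining generators has Gaussian width at most
$$C\max_{j:\,\epsilon_j>\epsilon}\epsilon_j\sqrt{\log(j+2)}\le C\epsilon^{1-\gamma/2}.$$
Sudakov's inequality then bounds its entropy at scale $\epsilon$ by $C\epsilon^{-\gamma}$.

**Step 3. Change of measure.** Let $Q$ be uniform, and put $M:=\lceil\exp(n^{\gamma/(2+\gamma)})\rceil$. For $M\le j<2M$, we have $\epsilon_j\ge cn^{-1/(2+\gamma)}$ and $n\epsilon_j^2\le\frac14\log M$.

Condition on the test sample. The mean of the signed measure $n^{-1}\sum_i\widehat w_i\delta_{x_i^{\rm tr}}$ has a density with respect to $Q$, which is bounded by $n$ in view of (14). Its Walsh coefficients $\beta_j$ are functions of the test sample and satisfy $\sum_j\beta_j^2\le n^2$. Hence some $j\in[M,2M)$ has $\mathrm E\beta_j^2\le n^2/M$ under $P=Q$.

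Under $\mathrm dP=(1+\epsilon_jh_j)\,\mathrm dQ$, the Cauchy-Schwarz inequality gives
$$|\mathrm E\beta_j|\le nM^{-1/2}(1+\epsilon_j^2)^{n/2}\le nM^{-3/8}.$$
Since $Ph_j=\epsilon_j$, (14) yields $3R\ge\epsilon_j-nM^{-3/8}$. This proves the assertion. ∎

## C Proofs of Proposition 1 and Proposition 2

### C.1 Proof of Proposition 1

Let $\varsigma_1,\varsigma_2,\dots$ be the Rademacher functions, which are independent signs under $Q$. Put $\varphi_j:=1+j^{-a}\varsigma_j/4$ for $j\ge1$, with $a=1/\gamma-1/2$. The entropy condition follows from (F4).

Let $P_n,Q_n$ be the empirical input distributions. KLIEP maximizes $P_n\log g$ over non-negative combinations with $Q_ng=1$. These are the functions
$$g=\frac{1+u}{1+Q_nu},\qquad u=\sum_{j\le n}\theta_j\varsigma_j,\qquad\theta_j\ge0,\qquad\sum_jj^a\theta_j\le\frac14 .$$
From $x-x^2\le\log(1+x)\le x$ for $|x|\le1/4$, we obtain
$$(P_n-Q_n)u-P_nu^2\le P_n\log g\le(P_n-Q_n)u+(Q_nu)^2. \tag{21}$$

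Let $k:=\lfloor n^{1/(2+2a)}\rfloor$. The choice $\theta_j=1\{j\le k,\ Q_n\varsigma_j<0\}/(8\sqrt n)$ is feasible and independent of the test sample. By (21) and Khintchine's inequality,
$$\mathrm EP_n\log\widehat g\ge\frac k{16\sqrt2\,n}-\frac k{64n}\ge\frac k{40n}.$$

Let $k'\le n$ be an odd integer of order $k(\log n)^{1/a}$, and put $f:=\operatorname{sign}\sum_{j\le k'}\varsigma_j$. Then $Qf=0$. Moreover, $Q(f\varsigma_j)\ge(2k')^{-1/2}$ for $j\le k'$, and $Q(f\varsigma_j)=0$ for $j>k'$.

With probability at least $1-1/n$, the quantities $P_n\varsigma_j$, $Q_n\varsigma_j$, $(Q_n-Q)(f\varsigma_j)$ for $j\le n$, and $Q_nf$ are all bounded in absolute value by $\tau_n:=C\sqrt{\log n/n}$. Let $\widehat\theta$ and $\widehat u$ correspond to $\widehat g$. The upper bound in (21) gives
$$\frac k{40n}\le2\tau_n\Big(\mathrm E\sum_{j\le k'}\widehat\theta_j+(k')^{-a}\Big)+\tau_n^2+\frac Cn .$$
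The terms $\tau_n(k')^{-a}$, $\tau_n^2$, and $1/n$ are $o(k/n)$. Hence $\mathrm E\sum_{j\le k'}\widehat\theta_j\ge ck/\sqrt{n\log n}$. It follows that
$$\mathrm E|Q_n(\widehat gf)|\ge\tfrac45\,\mathrm E\,Q(\widehat uf)-C\tau_n\ge c\sqrt{k/n}\,(\log n)^{-1/2-1/(2a)} .$$
Since $Pf=0$ and $\sqrt{k/n}$ is of order $n^{-1/(2+\gamma)}$, the assertion follows. ∎

### C.2 Proof of Proposition 2

Pool the samples and condition on $z_1,\dots,z_n$. We choose $g_t\in\{-1,1\}$ sequentially, using only the pooled inputs and $(A_s,A_sy_s)_{s<t}$. Put $\rho_t:=A_t(y_t-g_t)$ and
$$\Phi_t:=\mathrm E_\varepsilon\sup_{v\in W}\Big|\sum_{s\le t}\rho_sv_s+2\sum_{s>t}\varepsilon_sv_s\Big|,$$
where the $\varepsilon_s$ are independent random signs.

Given the past, $\Phi_t=\Psi(\rho_t)$ for a known convex function $\Psi$, and $\Phi_{t-1}=(\Psi(2)+\Psi(-2))/2$. Take $g_t=1$ if $\Psi(-2)\le\Psi(2)$, and $g_t=-1$ otherwise. In the first case $\rho_t\in[-2,0]$, so
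$$\Phi_t\le\max\{\Psi(-2),\Psi(0)\}\le\Phi_{t-1}.$$
The second case is symmetric. Hence $|\sum_t\rho_tw_t|\le\Phi_n\le\Phi_0\le C\sqrt n$, where the last step is Dudley's bound.

With $\xi_t=1-A_t(1+w_t)$, our estimator is
$$\frac2n\sum_t(1-A_t)g_t=\frac2n\sum_tA_tw_ty_t+\frac2n\sum_t\xi_tg_t-\frac2n\sum_t\rho_tw_t .$$
Unconditionally, the first term is an average of bounded i.i.d. variables with mean $Py$. By (1), the second is an average of bounded martingale differences. The third is $O(n^{-1/2})$. ∎
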